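# Non-submodular potentials can be exponentially better than all submodular ones for greedy covering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The greedy algorithm for Minimum Submodular Cost Non-submodular Cover problem has a logarithmic performance ratio when the DR ratio of the potential function and the total curvature of the cost are fixed (Shi et al. in J Comb Optim 45:8, 2023). The feasible sets of any such problem can also be described by a submodular potential. We ask whether a well-chosen submodular potential always serves the greedy algorithm equally well, and show that it does not. Let $\delta$ be the largest singleton value of an integer-valued potential with DR ratio at least $\xi$. For every fixed $\xi\in(0,1)$, the worst-case performance ratio attainable with the best submodular replacement is $\delta^{1-o(1)}$. The lower bound holds on instances where the original potential gives $O(\ln\delta)$, and it applies to real-valued replacements of any range. We also show that increasing the DR ratio by any fixed amount can force an exponential increase in the range of an integer-valued potential.

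**Keywords** Greedy algorithm · Performance ratio · Submodular cover · DR ratio · Goal value

## 1 Introduction

Let $V$ be a finite set. A *potential* on $V$ is a normalized monotone function $f:2^V\to\mathbb R_+$, and its family of *feasible sets* is $\Omega_f=\{A\subseteq V\mid f(A)=f(V)\}$. Together with a cost function $c$, it defines the covering problem

$$\min\ c(A)\qquad\text{s.t. } A\in\Omega_f. \tag{1}$$

The standard method for (1) repeatedly adds the element with the largest gain in potential per unit cost. Suppose that $f$ is integer-valued with largest singleton value $\delta$, and let $H(k)$ be the $k$-th harmonic number. For submodular $f$ and linear $c$, Wolsey (1982) proved the performance ratio $H(\delta)$. Wan et al. (2010) extended this to submodular costs, that is, to Minimum Submodular Cost Submodular Cover problem (MIN-SCSC). Du et al. (2008) analyzed particular non-submodular potentials, and Shi et al. (2021, 2023) gave a general treatment. For Minimum Submodular Cost Non-submodular Cover problem (MIN-SCNSC), Shi et al. (2023, Theorem 1) obtained the ratio

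$$\frac{H(f(V))}{\xi(1-\alpha)}, \tag{2}$$

where $\xi>0$ is the DR ratio of $f$ and $\alpha<1$ is the total curvature of $c$.

However, problem (1) depends only on the family $\Omega_f$, while the algorithm depends on the potential chosen to describe it. Call two potentials *equivalent* if they have the same feasible sets. Every potential is equivalent to many submodular ones. This raises a question about the extension from MIN-SCSC to MIN-SCNSC:

*Can the greedy algorithm achieve something with a non-submodular potential that it cannot achieve with any equivalent submodular potential?*

The closest earlier work concerns the *goal value* of a Boolean function, the least range of an integer-valued submodular function describing its certificates. Deshpande et al. (2014) showed that the goal value can be exponential, and Bach et al. (2018) studied it systematically. These results limit what a logarithmic bound such as Wolsey's can certify, but they do not show that the algorithm performs badly. Another line of work measures the pointwise distance from a set function to the submodular functions (Chierichetti et al. 2020). It does not answer our question either, since equivalent potentials may have very different values. We know of no earlier lower bound for the greedy algorithm that separates a potential of fixed DR ratio from all of its submodular equivalents.

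Our results are as follows.

- Every integer-valued potential with DR ratio $\xi>0$ has an explicit submodular equivalent of range $2^{f(V)-1}$, with which the greedy algorithm has ratio at most $2\delta/(\xi(1-\alpha))$ (Theorem 1).
- Exponential range is unavoidable, even if one only wants to increase the DR ratio by a fixed amount (Theorem 2).
- Our main result is that the linear dependence on $\delta$ is essentially unavoidable too. For every fixed $\xi<1$, there are potentials with DR ratio at least $\xi$ and $f(V)\le\delta^4$ such that every submodular equivalent gives ratio at least $\delta e^{-O(\sqrt{\ln\delta})}$ on some linear cost (Theorem 3). By (2), the original potential gives $O(\ln\delta)$ on all linear costs.

Section 2 discusses the choice of a potential through two examples, and Sect. 3 collects definitions and tools. We prove Theorems 1 and 2 in Sect. 4 and Theorem 3 in Sect. 5. Section 6 states the questions that remain.

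## 2 Motivation

We first explain why equivalence is the right notion of replacement, and then why a bound on the range cannot settle the question.

### 2.1 Describing a constraint by a submodular potential

Given $f$, let $g(A)$ count the maximal infeasible sets that do not contain $A$. This is a coverage function, hence submodular, and $\Omega_g=\Omega_f$. It is the clause-counting function used by Deshpande et al. (2014). Thus MIN-SCSC and MIN-SCNSC contain the same optimization problems and differ only in how they are described.

A replacement that is to work for all costs must preserve the feasible sets exactly. Its feasible sets must belong to $\Omega_f$ to be valid solutions. If it omitted some $A\in\Omega_f$, then making the elements of $A$ very cheap would make its performance ratio arbitrarily large.

### 2.2 Covering with complementary pairs

Suppose that $2m$ devices come in $m$ pairs. One device supplies $a$ units, a complete pair supplies $a+b$ units with $b>a$, and $am+1$ units are required. The supply, truncated at the requirement, is a potential with DR ratio at least $a/b$.

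For fixed $a$ and $b$, Theorem 2 shows that every integer-valued submodular equivalent has range exponential in $m$. Yet by Theorem 1 one of them gives the greedy algorithm a constant ratio for linear costs. A large range is therefore compatible with good performance, and a lower bound for the algorithm needs a different argument.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, $S+x=S\cup\{x\}$, $\Delta_Xf(S)=f(S\cup X)-f(S)$ and $\Delta_xf(S)=\Delta_{\{x\}}f(S)$. A *polymatroid function* is a normalized monotone submodular function. For a potential $f$, put $\delta(f)=\max_{x\in V}f(\{x\})$. The *deficit* of a set $S$ under a potential $g$ is $r(S)=g(V)-g(S)$. If $g$ is submodular, then

$$r(S\cup X)\ \ge\ r(S)-\sum_{x\in X}\Delta_xg(S). \tag{3}$$

**Definition 1** (DR ratio, Shi et al. (2021)) The DR ratio of a potential $f$ is the largest $\xi\in[0,1]$ with $\Delta_xf(S)\ge\xi\,\Delta_xf(T)$ whenever $S\subseteq T\subseteq V\setminus\{x\}$.

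**Definition 2** (total curvature, Conforti and Cornuéjols (1984)) A polymatroid function $c$ with positive singleton values $c(x)$ has total curvature $\alpha=1-\min_x\Delta_xc(V\setminus\{x\})/c(x)$.

A potential is submodular exactly when its DR ratio is $1$. If $\alpha<1$, then by Shi et al. (2023, Lemma 3.1),

$$c(S)\le\sum_{x\in S}c(x)\le\frac{c(S)}{1-\alpha}. \tag{4}$$

The algorithm under study is the following, with ties broken arbitrarily.

**Algorithm 1** Greedy algorithm with potential $g$ and cost $c$

1. $S\leftarrow\emptyset$.
2. While some $x$ has $\Delta_xg(S)>0$, add to $S$ an element maximizing $\Delta_xg(S)/c(x)$.
3. Return $S$.

Its output is feasible whenever $g$ has positive DR ratio (Shi et al. 2023, Lemma 4.2).

**Lemma 3.1** *The class of potentials with DR ratio at least $\xi$ is closed under sums and under truncation $L\mapsto\min\{N,L\}$, where $N\ge0$.*

*Proof* The claim for sums is immediate. For $f=\min\{N,L\}$ we have $\Delta_xf(S)=\min\{N-f(S),\Delta_xL(S)\}$. If $S\subseteq T$, this is at least $\min\{N-f(T),\xi\Delta_xL(T)\}\ge\xi\Delta_xf(T)$. □

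We also use the product Ramsey theorem, applied successively to each pair of cardinalities.

**Lemma 3.2** (Graham et al. (1990, Sect. 5.1)) *For all $\ell$ and $k$ there is $R\ge\ell$ with the following property. If the pairs $(X,Y)$ of subsets of $[R]$ with $|X|,|Y|\le\ell$ are colored with $k$ colors, then there are $\ell$-sets $X_0,Y_0\subseteq[R]$ such that, for $X\subseteq X_0$ and $Y\subseteq Y_0$, the color of $(X,Y)$ depends only on $(|X|,|Y|)$.*

## 4 Submodular potentials with the same feasible sets

We begin with an upper bound. The construction is an exponential rescaling, a standard way of obtaining a submodular function from a strictly increasing function on a lattice. For the relation between polymatroids and lattices, see Gustafson (2021).

**Theorem 1** *Let $f$ be an integer-valued potential with DR ratio $\xi>0$, $\delta(f)=\delta$ and $f(V)=N\ge1$. Put $\varphi(0)=0$ and $\varphi(k)=2^{k-1}$ for $k\ge1$. Then*

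$$g(S)=2^{N-1}-\varphi(N-f(S))$$

*is a submodular potential equivalent to $f$. For every polymatroid cost of total curvature $\alpha<1$, Algorithm 1 with $g$ has performance ratio at most $2\delta/(\xi(1-\alpha))$.*

*Proof* Clearly $g$ is a potential equivalent to $f$, with deficit $r(S)=\varphi(N-f(S))$. If $\Delta_xf(S)>0$, then $r(S+x)\le r(S)/2$. Submodularity amounts to

$$r(S+x)+r(S+y)\le r(S)+r(S+x+y)$$

for distinct $x,y\notin S$. This follows if both $\Delta_xf(S)$ and $\Delta_yf(S)$ are positive. If, say, $\Delta_xf(S)=0$, then $\Delta_xf(S+y)=0$ because $\xi>0$, and equality holds.

Let $A^*$ be an optimal solution. For $\lambda>0$, let $n(\lambda)$ be the number of selected elements of cost greater than $\lambda$. Suppose that $n(\lambda)>0$, and let $S$ be the current set when the first of them is selected. Its gain per unit cost is less than $r(S)/\lambda$. An element $y$ with $c(y)\le\lambda/2$ and $\Delta_yf(S)>0$ would have gain per unit cost at least $r(S)/\lambda$, so there is no such element.

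Now add the elements of $A^*$ to $S$ one at a time. Those of cost at most $\lambda/2$ do not increase $f$, and each of the others increases it by at most $\delta/\xi$. Since every greedy step increases $f$ by at least $1$,

$$n(\lambda)\le N-f(S)\le\frac\delta\xi\,\bigl|\{y\in A^*\mid c(y)>\lambda/2\}\bigr|.$$

Integrating over $\lambda$ shows that the selected singleton costs sum to at most $(2\delta/\xi)\sum_{y\in A^*}c(y)$. The theorem follows from (4). □

The next theorem shows that potentials of small range form a strict hierarchy according to their DR ratio. Its proof is an averaged form of the pair-by-pair argument of Deshpande et al. (2014).

**Theorem 2** *Let $\xi=a/b$ with integers $1\le a<b$, and let $m\ge1$. There is an integer-valued potential $f$ on $2m$ elements, with DR ratio at least $\xi$ and $f(V)=am+1$, such that every equivalent integer-valued potential $g$ with DR ratio $\eta>\xi$ satisfies*

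$$g(V)\ge\exp\bigl((\eta-\xi)^2m/8\bigr).$$

*Proof* Take the potential of Sect. 2.2. Its DR ratio is at least $\xi$ by Lemma 3.1. Let $r$ be the deficit under $g$, and let $S$ be disjoint from a pair $\{x,y\}$. Adding the inequality $\Delta_yg(S)\ge\eta\Delta_yg(S+x)$ to the one with $x$ and $y$ exchanged gives

$$\frac{r(S+x)+r(S+y)}2\le\frac{1}{1+\eta}\,r(S)+\frac{\eta}{1+\eta}\,r(S+x+y). \tag{5}$$

Choose one element from each pair, uniformly and independently. The resulting set is infeasible, so its deficit is at least $1$. Apply (5) to each pair in turn. The expected deficit remains at least $1$ for the random set that contains each whole pair independently with probability $\eta/(1+\eta)$, and nothing else. If $X$ is its number of pairs, then it is feasible unless $(a+b)X\le am$. Hoeffding's inequality (Hoeffding 1963) gives

$$1\le g(V)\Pr\Bigl[X\le\frac{\xi m}{1+\xi}\Bigr]\le g(V)\exp\Bigl(-2m\Bigl(\frac\eta{1+\eta}-\frac\xi{1+\xi}\Bigr)^2\Bigr).$$

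The difference of the two fractions is at least $(\eta-\xi)/4$. □

**Remark 1** For submodular $g$ we have $\delta(g)\ge g(V)/(2m)$. Hence, for fixed $a$ and $b$, Wolsey's bound for any integer-valued submodular equivalent is linear in $m$, while (2) is logarithmic. For $a=1$, $b=m\ge2$ and $\eta=1$, the probability above is $2^{-m}$. This extreme case is the example of Deshpande et al. (2014), and it shows that the range $2^{N-1}$ in Theorem 1 is exactly optimal when $\xi$ is unrestricted.

## 5 Lower bound for the greedy algorithm with an arbitrary submodular potential

We now turn from the range of the replacement to the actual performance of the algorithm.

**Theorem 3** *Let $M\ge3$ and $\delta$ be positive integers such that*

$$\rho_0=\frac{\delta}{160\,M\,e^{2\sqrt{\ln M\,\ln\delta}}}\ \ge1.$$

*There is an integer-valued potential $f$ with DR ratio at least $\frac{M-1}{M+1}$, $\delta(f)=\delta$ and $f(V)\le\delta^4$ that has the following property. For every real-valued submodular potential $g$ equivalent to $f$, there is a positive linear cost on which every run of Algorithm 1 with $g$ returns a set of cost more than $\rho_0$ times the optimum.*

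The instance consists of many copies of a gadget and one large element $z$. We choose costs for which a good potential must lead the algorithm to $z$ early. At that moment all other gains are small, and the gains of elements that are useless for $f$ are tiny. A Ramsey argument transfers these bounds to a single unused copy of the gadget, where they contradict submodularity.

Put $u=\sqrt{\ln M\ln\delta}$ and

$$J=\Bigl\lceil\frac u{\ln M}\Bigr\rceil,\quad K=\lceil Me^u\rceil,\quad \beta=\frac1{20KM^{J-1}},\quad \rho=\frac{\beta\delta}4,\quad \theta=\frac1{32JK\delta}.$$

We have $\delta>M$, $M^{J-1}\le e^u$, $K\le2Me^u$ and $uJ\ge\ln\delta$. Consequently

$$J\ge2,\quad K\ge M,\quad K^J\ge M\delta,\quad \rho\ge\rho_0\ge1,\quad \delta\ge80KM^{J-1},\quad\theta\le\beta. \tag{6}$$

**The gadget.** Let $R\ge2K$ be an integer to be fixed in Lemma 5.3, and let

$$E=\{s\}\cup\{a_{t,i},\,b_{t,i}\mid t\in[J],\ i\in[R]\}.$$

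The elements $a_{t,i}$ and $b_{t,i}$ have *level* $t$ and *index* $i$. The element $s$ has level $0$ and no index. An element $x$ of level $t$ has *weight* $w(x)=M^t$. Put

$$B_0=\{s\},\qquad B_t=\{b_{t,i}\mid i\in[R]\},\qquad Q_t(i)=\{a_{t,i},b_{t,i}\}.$$

Call $X\subseteq E$ *closed* if the following rules hold for every $t\in[J]$:

- if $|X\cap B_t|\ge2$, then $X\supseteq B_0\cup\dots\cup B_t$;
- if $X\supseteq Q_t(i)$ for some $i$, then $X\supseteq B_0\cup\dots\cup B_{t-1}$.

Intersections of closed sets are closed, so every $X$ has a smallest closed superset $\overline X$. Let $n_t(X)$ be the number of elements $a_{t,i}$ in $X$, with $n_0(X)=0$, and define

$$F(X)=\sum_{t=0}^JM^t\Bigl(n_t(X)+\min\{2,|\overline X\cap B_t|\}\Bigr).$$

The proof of Theorem 3 rests on three lemmata.

**Lemma 5.1** *If $x\in\overline X$, then $\Delta_xF(X)=0$. Otherwise*

$$w(x)\le\Delta_xF(X)\le\tfrac{M+1}{M-1}\,w(x)\le2w(x).$$

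*In particular, $F$ is a potential with DR ratio at least $\frac{M-1}{M+1}$.*

*Proof* Taking the closure adds no element $a_{t,i}$, so $F(X)=F(\overline X)$. This proves the first claim and lets us assume that $X$ is closed.

Let $x\notin X$ have level $t$. If $x\in B_t$, then $|X\cap B_t|\le1$. If $x\in B_t$ and $|X\cap B_t|=1$, put $Y=X\cup B_0\cup\dots\cup B_t$. In all other cases put $Y=(X+x)\cup B_0\cup\dots\cup B_{t-1}$. The set $Y$ is closed, so it contains $\overline{X+x}$.

Thus adding $x$ leaves the terms of $F$ above level $t$ unchanged and increases the term of level $t$ by exactly $M^t$. The lower terms increase by at most $2\sum_{k<t}M^k\le2M^t/(M-1)$ in total. The bound on the DR ratio follows because closure is monotone. □

Let $I=\{K+1,\dots,2K\}$, and let $E_0$ consist of $s$ and the elements of index at most $2K$. For $i\in I$ and $\mathbf j=(j_1,\dots,j_{J-1})\in I^{J-1}$, put

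$$P_t(i)=\{a_{t,i-K},\dots,a_{t,i-1},\,b_{t,i}\},\qquad P(\mathbf j)=\bigcup_{t=1}^{J-1}P_t(j_t),$$

$$D_t=\{s\}\cup\{b_{k,i}\mid 1\le k\le t,\ i\in I\}.$$

The set $P(\mathbf j)$ is closed and does not contain $s$, whereas $D_{t-1}\subseteq\overline{Q_t(i)}$. A submodular function that approximately respects these two facts must grow by a factor $K$ per level, although $F$ grows only by a factor $M$. The telescoping step in the next proof adapts an argument of Csirmaz (1997) for secret sharing.

**Lemma 5.2** *Let $\gamma$ be a polymatroid function on $E_0$ and let $\mu>0$. Suppose that*

$$\Delta_s\gamma(P(\mathbf j))\ge\mu\qquad\text{and}\qquad\Delta_{D_{t-1}}\gamma(Q_t(i))\le\mu/4$$

*for all $\mathbf j\in I^{J-1}$, $t\in[J]$ and $i\in I$. Then $\gamma(Q_J(2K))\ge K^{J-1}\mu/2$.*

*Proof* For $0\le t\le J-1$, let $v_t$ be the minimum of $\Delta_{D_t}\gamma(C)$ over all sets $C=\bigcup_{k=t+1}^{J-1}P_k(j_k)$ with $j_k\in I$. Then $v_0\ge\mu$ and $v_{J-1}=\gamma(D_{J-1})$.

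Fix $t\ge1$ and such a set $C$. Write $a_i=a_{t,i}$, $b_i=b_{t,i}$ and $C_i=C\cup\{a_k\mid k\in I,\ k<i\}$. Then

$$\begin{aligned}
\Delta_{D_t}\gamma(C)&\ge\sum_{i\in I}\bigl[\Delta_{D_t}\gamma(C_i)-\Delta_{D_t}\gamma(C_i+a_i)\bigr]\\
&=\sum_{i\in I}\bigl[\Delta_{a_i}\gamma(C_i)-\Delta_{a_i}\gamma(C_i\cup D_t)\bigr]\\
&\ge\sum_{i\in I}\bigl[\Delta_{a_i}\gamma(C_i+b_i)-\Delta_{a_i}\gamma((C_i+b_i)\cup D_{t-1})\bigr]\\
&=\sum_{i\in I}\bigl[\Delta_{D_{t-1}}\gamma(C_i+b_i)-\Delta_{D_{t-1}}\gamma(C_i\cup Q_t(i))\bigr]\\
&\ge K(v_{t-1}-\mu/4).
\end{aligned}$$

The first line holds because the sum telescopes and $\gamma$ is monotone. The two equalities follow by expanding the differences. The third line applies submodularity to each of the two terms, using $D_{t-1}+b_i\subseteq D_t$. The last line uses submodularity, the inclusion $C_i+b_i\subseteq C\cup P_t(i)$, and the second hypothesis.

Since $K\ge2$, we obtain $v_t-\mu/2\ge K(v_{t-1}-\mu/2)$. Hence $\gamma(D_{J-1})\ge(K^{J-1}+1)\mu/2$. Finally, $\gamma(D_{J-1})\le\gamma(Q_J(2K))+\mu/4$ by the second hypothesis. □

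**The potential.** Abbreviate $P=P(2K,\dots,2K)$ and $Q_t=Q_t(2K)$, and call the list $(P,Q_1,\dots,Q_J)$ a *period*. Since $K\ge M\ge3$, the total weight of a period is

$$(K+1)\sum_{t=1}^{J-1}M^t+2\sum_{t=1}^JM^t\ \le\ 5KM^{J-1}=\frac1{4\beta}. \tag{7}$$

Let $\Phi=F(P)+\sum_tF(Q_t)$. This number does not depend on $R$, and $\Phi\le10KM^{J-1}\le\delta/8$ by Lemma 5.1, (6) and (7). Put

$$N=\delta^3\Phi+\delta\le\delta^4,\qquad q=(3J+2)\delta^3.$$

The ground set is $V=([R]\times E)\cup\{z\}$. We call $\{p\}\times E$ *copy* $p$. For $S\subseteq V$ let $S_p=\{e\mid(p,e)\in S\}$, and for $X\subseteq E$ let $X^p=\{p\}\times X$. Elements of a copy inherit their letter ($s$, $a$ or $b$), level, index and weight from $E$. Define

$$f(S)=\min\Bigl\{N,\ \delta\,|S\cap\{z\}|+\sum_{p\in[R]}F(S_p)\Bigr\}.$$

By Lemmata 3.1 and 5.1, the DR ratio of $f$ is at least $\frac{M-1}{M+1}$. We will have $R\ge q$, so the copies can hold $\delta^3$ periods, and $f(V)=N$. Also $\delta(f)=f(\{z\})=\delta$, because $2M^J\le\delta$.

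We must handle equivalents $g$ that share none of the symmetries of $f$. For this we pass to an order-invariant substructure, a use of Ramsey's theorem familiar from Yao (1981). Consider pairs $(S,x)$ with $S+x\subseteq[R]\times E$ and $x\notin S$. Two pairs $(S,x)$ and $(S',x')$ are *similar* if there is a bijection $S+x\to S'+x'$ that maps $x$ to $x'$ and preserves

- the letter and level of each element;
- the relation $<$, $=$ or $>$ between the copies of any two elements;
- the relation $<$, $=$ or $>$ between the indices of any two elements of the same copy and level.

**Lemma 5.3** *There is $R\ge2KJq$, depending only on $q$, $J$ and $K$, with the following property. For every coloring of the pairs $(S,x)$ with eight colors, one can select $q$ copies, and $2K$ indices in each level $t\in[J]$ of each selected copy, so that similar pairs within $W$ have the same color. Here $W$ consists of the elements $s$ of the selected copies and their elements with selected indices.*

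*Proof* Let $\ell=2KJq$. The *support* of $(S,x)$ is the pair $(X,Y)$, where $X$ is the set of copies and $Y$ the set of indices occurring in $S+x$. Increasing bijections identify the pairs of support $(X,Y)$ with those of support $([|X|],[|Y|])$.

For $|X|,|Y|\le\ell$, color $(X,Y)$ by the list of colors of all pairs with that support, ordered through this identification. The number of possible lists is bounded independently of $R$. Take $R$, $X_0$ and $Y_0$ from Lemma 3.2. Select any $q$ copies from $X_0$. Cut $Y_0$ into $qJ$ consecutive blocks of size $2K$, and assign them to the pairs (selected copy, level) in lexicographic order.

If two indexed elements of $W$ differ in copy or level, then the order of their indices is the lexicographic order of their (copy, level) pairs. A similarity within $W$ therefore preserves the order relation between all indices, as well as between all copies. It is thus induced by increasing bijections between the two supports, and the two pairs have the same color. □

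Fix this $R$. This completes the definition of $f$.

*Proof of Theorem 3* Let $g$ be a submodular potential equivalent to $f$, with deficit $r$. Color each pair $(S,x)$ by recording which of the following three properties it has:

$$\begin{aligned}
&\textit{small:}&&\Delta_xg(S)\le2\beta\,w(x)\,r(S),\\
&\textit{negligible:}&&\Delta_xg(S)\le2\theta\,r(S),\\
&\textit{significant:}&&\Delta_xg(S)\ge r(S)/\delta.
\end{aligned}$$

Take $W$ from Lemma 5.3. Renumber its copies as $1,\dots,q$, and the selected indices in each copy and level as $1,\dots,2K$, preserving their order. The function $F$ is invariant under permutations of the indices within a level, so the formula for $f$ is unchanged. We may thus write $W=[q]\times E_0$.

Divide the $q$ copies into $\delta^3$ consecutive *segments*, each with positions $1,\dots,3J+2$. Let $A$ contain one period in every segment, with $P$ in position $1$ and $Q_t$ in position $2t+1$. The positions $2,4,\dots,2J$ are empty. So are the last $J+1$ positions, which we call *spare*. We have $f(A)=N-\delta$, so $A+z$ is feasible. Define a linear cost by

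$$c(x)=\begin{cases}
1,&x=z,\\
1/(2|A|),&x\in A,\\
\theta,&x=(p,e)\in W\setminus A\text{ with }e\in\overline{A_p},\\
\beta\,w(x),&x=(p,e)\in W\text{ with }e\notin\overline{A_p},\\
2\rho,&\text{otherwise.}
\end{cases}$$

The optimum is at most $c(A+z)=3/2$. Since $\rho\ge\rho_0$, it suffices to derive a contradiction from the assumption that some run of Algorithm 1 returns a set $G$ with $c(G)\le3\rho/2$.

**First**, we find a set at which all gains in $W$ are small. Clearly $G\subseteq W+z$. If $z\notin G$, add the elements of $G$ to $A$ one at a time. By Lemma 5.1, only those in the fourth case of the definition of $c$ can increase $f$, each by at most $2w(x)=2c(x)/\beta$. Then

$$f(G)\le N-\delta+3\rho/\beta=N-\delta/4,$$

which contradicts feasibility. So $z$ is selected. Let $S$ be the current set just before this happens. Then $r(S)>0$, and the greedy rule gives

$$\Delta_xg(S)\le c(x)\,\Delta_zg(S)\le c(x)\,r(S)\qquad\text{for all }x.$$

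Put $T=S\cup A\subseteq W$. By (3), $r(T)\ge r(S)/2>0$, and hence $\Delta_xg(T)\le2c(x)r(T)$ for all $x$. In particular, for $x=(p,e)\in W\setminus T$,

$$(T,x)\text{ is small, and it is negligible if }e\in\overline{A_p}. \tag{8}$$

Every element of $T\setminus A$ belongs to $G$ and costs at least $\theta$. Therefore

$$|T\setminus A|\le\frac{3\rho}{2\theta}=\frac{3J}{5M^{J-1}}\,\delta^2<\delta^2.$$

Split the segments into $\delta^2$ groups of $\delta$ consecutive segments. On at least one group, $T$ coincides with $A$. Fix such a group and number its segments $1,\dots,\delta$.

**Next**, we find an unused copy in which $s$ has a significant gain. For $k\in[\delta]$, obtain $T_k$ from $T$ by placing one new period, in order, in the spare positions of segment $k$. The group now holds $\delta+1$ periods, and the new one is the $(k+1)$-th. The sequence of contents of the nonempty copies is the same for all the sets $T_k$.

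In $T_1$, consider the copies holding $P$ in periods $2,\dots,\delta+1$ of the group. Adding the element $s$ to each of these $\delta$ copies increases $\sum_pF((T_1)_p)$ by at least $\delta$. Since $T_1\supseteq A$, the result is feasible. By (3), one of these elements forms a significant pair with $T_1$. Suppose that it lies in period $k+1$, and fix this $k$.

From now on, let $p$ be the first spare copy of segment $k$. By similarity, $(T_k,(p,s))$ is significant. Put $U=T_k\setminus P^p$, so that $T\subseteq U$ and $U_p=\emptyset$. Define a polymatroid function on $E_0$ by

$$\gamma(X)=\frac{g(U\cup X^p)-g(U)}{r(T)}.$$

Submodularity and (8) give

$$\gamma(\{e\})\le2\beta\,w(e)\qquad(e\in E_0). \tag{9}$$

In each of its levels, $P(\mathbf j)$ consists of $K$ elements with letter $a$ and one element with letter $b$ and a larger index. Hence $(U\cup P(\mathbf j)^p,(p,s))$ is similar to $(T_k,(p,s))$, and it is significant for every $\mathbf j$. By (7), the elements of $U\cup P(\mathbf j)^p$ outside $T$ have total weight at most $1/(4\beta)$. So (3) and (8) give $r(U\cup P(\mathbf j)^p)\ge r(T)/2$, and therefore

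$$\Delta_s\gamma(P(\mathbf j))\ge\frac1{2\delta}\qquad(\mathbf j\in I^{J-1}). \tag{10}$$

**Finally**, we bound the gains of useless elements in the same copy $p$. Fix $t\in[J]$ and $i\in I$. Obtain $T'$ from $T$ by the following changes in segment $k$:

- remove $Q_t,\dots,Q_J$ from positions $2t+1,\dots,2J+1$;
- put $Q_t(i)$ in copy $p$;
- put $Q_{t+1},\dots,Q_J$ in the spare positions that they occupy in $T_k$.

Then $T'\subseteq U\cup Q_t(i)^p$. The nonempty copies of $T'$ have the same sequence of contents as those of $T$, except that one $Q_t$ has become $Q_t(i)$. This change of index does not affect the similarities used below.

Let $x\in T\setminus T'$. Its copy is empty in $T'$ and lies between position $2t-1$ and copy $p$, which are consecutive nonempty copies of $T'$. Thus $(T',x)$ is similar to $(T,x')$, where $x'$ is the same element of $E_0$ placed in the empty position $2t$ of segment $k$. By (8), the pair $(T',x)$ is small. The set $T\setminus T'$ has weight at most $1/(4\beta)$, so (3) yields

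$$r(T)\ge r(T\cup T')\ge r(T')/2.$$

Now let $e\in D_{t-1}$. Its level is less than $t$. Hence $(T',(p,e))$ is similar to $(T,x'')$, where $x''$ is the element $e$ in position $2t+1$ of segment $k$. Since $e\in\overline{Q_t}$, this pair is negligible by (8). By submodularity,

$$\Delta_e\gamma(Q_t(i))\le\frac{\Delta_{(p,e)}g(T')}{r(T)}\le\frac{2\theta\,r(T')}{r(T)}\le4\theta.$$

As $|D_{t-1}|\le JK$, summing over $e$ gives

$$\Delta_{D_{t-1}}\gamma(Q_t(i))\le4\theta JK=\frac1{8\delta}. \tag{11}$$

By (10) and (11), Lemma 5.2 applies with $\mu=1/(2\delta)$. Together with (6) and (9), it gives

$$\frac{M}{4K}\ \le\ \frac{K^{J-1}}{4\delta}\ \le\ \gamma(Q_J(2K))\ \le\ 4\beta M^J\ =\ \frac M{5K},$$

a contradiction. □

**Remark 2** Fix $\xi\in(0,1)$. For a potential $f$, take the infimum, over its submodular equivalents, of the worst performance ratio of Algorithm 1 on linear costs. Let $\Gamma_\xi(\delta)$ be the supremum of this quantity over integer-valued $f$ with DR ratio at least $\xi$ and $\delta(f)\le\delta$. Theorem 1, and Theorem 3 with a fixed $M\ge\max\{3,\frac{1+\xi}{1-\xi}\}$, give

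$$\delta\,e^{-O_\xi(\sqrt{\ln\delta})}\ \le\ \Gamma_\xi(\delta)\ \le\ 2\delta/\xi.$$

In contrast, $\Gamma_1(\delta)\le H(\delta)$ by Wolsey (1982). On the instances of Theorem 3, the original potential has ratio at most $2(1+4\ln\delta)$ for linear costs by (2). So the guarantee of Shi et al. (2023) cannot be recovered by applying any analysis of the submodular greedy algorithm to an equivalent potential.

The separation survives when the DR ratio tends to $1$. Any $M=\delta^{o(1)}$ still gives the lower bound $\delta^{1-o(1)}$. The choice $M=\lceil\delta^{1/10}\rceil$ gives $\Omega(\delta^{1/4})$ with DR ratio at least $1-2\delta^{-1/10}$.

## 6 Conclusions and future works

We have shown that the passage from submodular to non-submodular potentials increases what the greedy algorithm can do, even though it adds no new families of feasible sets. For every fixed DR ratio below $1$, insisting on a submodular potential can raise the performance ratio from $O(\ln\delta)$ to $\delta^{1-o(1)}$, and the exponent is optimal.

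Three questions remain. The first is whether the factor $e^{O(\sqrt{\ln\delta})}$ between our bounds can be removed. The second concerns the ground set in Theorem 3, whose size is a Ramsey number. This does not affect the comparison with (2), which is independent of $|V|$, but we do not know whether the same separation occurs with $|V|$ polynomial in $\delta$. The third is whether the hierarchy of Theorem 2 between two DR ratios below $1$ also holds for the actual performance of the algorithm.
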